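# On the non-convergence of learning algorithms that are statistically stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical algorithmic stability (SAS) was introduced to accommodate training that does not converge. This paper asks whether a stable algorithm could have converged in the first place. Fix any fully connected ReLU, tanh or sigmoid architecture with bounded weights. We prove that an algorithm with vanishing excess risk and SAS coefficient at most $\beta_n$ can settle on a fixed point, or on any bounded number of predictors, if and only if $\beta_n\sqrt n\to\infty$. When $\beta_n\sqrt n\to0$, we determine the worst-case amplitude of the forced oscillation exactly and find that it is the same for all algorithms. In this regime, a suitable choice of label noise steers the time-averaged predictor to any sufficiently small function on a fixed finite set of linearly independent inputs, including functions that the architecture cannot represent.

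## 1 Introduction

Classical algorithmic stability compares the weights at which training ends on two neighboring datasets. The weights of a neural network, however, often keep moving for as long as it is trained. Chandramoorthy, Loukas, Gatmiry and Jegelka (2022) therefore proposed comparing time averages of the loss, and showed that the resulting SAS coefficient $\beta$ controls the generalization gap.

In their account, non-convergence is an empirical fact that theory must accommodate. Their framework covers fixed points, cycles, and quasiperiodic and chaotic orbits alike. It leaves open which of these behaviors a stable algorithm can actually have. Could a better algorithm be equally stable, equally accurate, and simply stop? Could it at least settle on a short cycle?

The relevant scale is $n^{-1/2}$, where $n$ is the sample size. The generalization bound of Chandramoorthy et al. tends to zero exactly when $\beta=o(n^{-1/2})$. The sharpest stability bounds are of order $\beta+n^{-1/2}$ at fixed confidence (Feldman and Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026). Thus $\beta=O(n^{-1/2})$ is the range in which stability certifies the parametric rate. We show that the answer to both questions is negative throughout this range.

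**Contributions.** Section 3 proves a steering principle for arbitrary hypothesis classes. Given any mixture of risk minimizers, a small change in the label probabilities makes the time average of a stable, accurate algorithm reproduce that mixture's mean prediction. For $\beta=o(n^{-1/2})$, this happens with probability tending to one and yields the exact amplitude of the oscillation. For $\beta=O(n^{-1/2})$, it happens with probability bounded away from zero.

Section 4 shows that, for neural networks, every sufficiently small function on a suitable finite input set is such a mixture. This excludes attractors of any bounded size. A matching construction shows that convergence becomes possible as soon as $\beta\sqrt n\to\infty$.

### 1.1 Related work

**Stability of non-convergent training.** Zhu et al. (2023) give sufficient conditions for stability uniformly in time. Camuto et al. (2021) and Tuci et al. (2026) bound the generalization gap by a dimension of the attractor. Our results go in the other direction: stability imposes a lower bound on the size of the attractor.

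**Obstructions to stability.** Xu et al. (2012) show that a form of sparsity is incompatible with uniform stability. For discrete losses, stable deterministic rules can be forced to be constant (see Ross and Bagnell, 2011). Dagan and Feldman (2020) and Chakraborty et al. (2026) prove trade-offs between stability and accuracy, which do not describe how an algorithm must move. Chase et al. (2023) and Dixon et al. (2023) use topological arguments to show that a learner must have many possible outputs across samples. Here, many predictors must be visited on a single sample.

**Discontinuity of best approximation.** The closest work is that of Kainen et al. (1999, 2001) and Christof (2023), who prove that best approximation by neural networks is non-unique or discontinuous in the target. Our exclusion of fixed points is a statistical counterpart of these results. They do not address the sample-size threshold, attractors with several points, or the statistics of the motion that replaces convergence.

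## 2 Learning algorithms as dynamical systems: mean and oscillation

### 2.1 Learning problem

Let $\mathcal X$ and $\mathbb W$ be compact metric spaces of inputs and weights. The predictor $h_w(x)$ is jointly continuous, with $|h_w(x)|\le B$ for some $B>0$. For $z=(x,y)$ with $y\in\{-1,1\}$, the loss is
$$\ell(z,w)=\psi(h_w(x))-y\,h_w(x),$$
where $\psi$ is even and $C^2$, with $0<\psi''\le1$. The choice $\psi(u)=(1+u^2)/2$ gives the square loss, and $\psi(u)=\log(2\cosh u)$ gives cross-entropy.

Fix an input distribution $\rho$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. For measurable $q:\mathcal X\to[-1,1]$, let $\mathcal D_q$ be the data distribution with $x\sim\rho$ and $\mathbb E[y\mid x]=q(x)$. The symbols $\mathbb P_q,\mathbb E_q$ refer to a training set $S\sim\mathcal D_q^n$.

For a probability measure $\nu$ on $\mathbb W$, define the mean predictor, risk and excess risk by
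$$h_\nu=\int h_w\,d\nu,\qquad R_q(\nu)=\Psi(\nu)-(q,h_\nu),\qquad e_q(\nu)=R_q(\nu)-\min_wR_q(\delta_w),$$
where $\Psi(\nu)=\iint\psi(h_w(x))\,d\nu\,d\rho$. Thus $R_q(\nu)$ is the average risk of the individual predictors, and $e_q(\nu)=0$ means that $\nu$ is a mixture of risk minimizers.

### 2.2 Statistics of an orbit

An algorithm assigns to each $S$ a possibly random dynamical system $w_{t+1}=\phi_S(w_t)$. We adopt the ergodicity assumption and stability notion of Chandramoorthy et al.

**Assumption 1.** There are numbers $\langle\ell_z\rangle_S$, measurable in $S$, such that almost every orbit satisfies $T^{-1}\sum_{t<T}\ell(z,w_t)\to\langle\ell_z\rangle_S$ for all $z$. We call such orbits *typical*.

**Definition 1.** The *SAS coefficient* $\beta$ is the supremum of $|\langle\ell_z\rangle_S-\langle\ell_z\rangle_{S'}|$ over all $z$ and all $S,S'$ differing in one sample.

Let $\mu_S$ be any weak limit point of the occupation measures of a typical orbit. The time-averaged predictor $m_S=h_{\mu_S}$ satisfies
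$$m_S(x)=\tfrac12\big(\langle\ell_{(x,-1)}\rangle_S-\langle\ell_{(x,1)}\rangle_S\big).$$
Hence changing one sample changes $m_S(x)$ by at most $\beta$. Adding the two loss statistics shows that $\Psi(\mu_S)$ is also independent of the choice of $\mu_S$.

**Definition 2.** The *oscillation* of $\nu$ is $J(\nu)=\Psi(\nu)-\int\psi(h_\nu)\,d\rho$.

This is the risk saved by averaging the predictions, known in ensemble learning as the ambiguity (Krogh and Vedelsby, 1995). With $V(\nu)=\int\|h_w-h_\nu\|^2d\nu$ and $\kappa=\min_{[-B,B]}\psi''$, Taylor's theorem gives $\kappa V/2\le J\le V/2$. In particular, if $J(\mu_S)>0$, no typical orbit converges, even in function space.

**Definition 3.** A sequence of algorithms satisfying Assumption 1, one for each $n$, is a *learner* if its expected excess risk tends to zero uniformly over all data distributions with $|\mathbb Ey|\le3/4$.

## 3 Statistical stability implies oscillation

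Throughout this section, fix $q_0$ and $\alpha>0$ with $\|q_0\|_\infty\le1-\alpha$, and put
$$U_\alpha=\{q:\|q-q_0\|_\infty\le\alpha\},\qquad \varepsilon=\sup_{q\in U_\alpha}\mathbb E_q\,e_q(\mu_S).$$
The distributions in $U_\alpha$ differ only in their label noise.

### 3.1 Steering the time average

**Theorem 1.** *Let $\mu$ be any probability measure on $\mathbb W$, and let $\gamma=e_{q_0}(\mu)$. There is $q\in U_\alpha$ such that*
$$\mathbb E_q\|m_S-h_\mu\|^2\le r^2:=\frac{2B(\varepsilon+\gamma)}{\alpha}+\frac{n\beta^2}{4},\qquad \mathbb E_qJ(\mu_S)\ge J(\mu)-\gamma-(1+B)r.$$

The bound has no dependence on dimension, and it allows approximate minimizers. Any diversity among nearly optimal predictors therefore forces oscillation on a nearby distribution. The proof, in Appendix A, perturbs the labels against the algorithm's own mean response and takes a fixed point. This device goes back to Minty's (1962) theory of monotone operators.

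Define the largest oscillation among exact minimizers,
$$\Omega(q_0)=\max\{J(\mu):e_{q_0}(\mu)=0\}.$$

**Corollary 1 (exact amplitude).** *If $\varepsilon\to0$ for some $\alpha>0$ and $\beta_n\sqrt n\to0$, then*
$$\lim_{\alpha\downarrow0}\liminf_{n\to\infty}\sup_{q\in U_\alpha}\mathbb E_qJ(\mu_S)=\lim_{\alpha\downarrow0}\limsup_{n\to\infty}\sup_{q\in U_\alpha}\mathbb E_qJ(\mu_S)=\Omega(q_0).$$

The limit depends on the learning problem and not on the algorithm. For the square loss, the minimax theorem identifies $\sqrt{2\Omega(q_0)}$ with the radius of the smallest $L^2(\rho)$ ball containing all optimal predictors.

### 3.2 The critical scale

If $\beta=b/\sqrt n$ with $b$ large, Theorem 1 says nothing, because $m_S$ need not concentrate. An algorithm might reproduce $h_\mu$ only on average over samples, while stopping on each one. The next theorem excludes this.

**Theorem 2.** *Let $\rho$ be uniform on $N$ inputs, and let $b,\delta>0$. There are $\pi,\varepsilon_0>0$ and $n_0$, depending only on $N,B,\alpha,b,\delta$, with the following property. If $n\ge n_0$, $\beta\le b/\sqrt n$ and $\varepsilon\le\varepsilon_0$, then for every $\mu$ with $e_{q_0}(\mu)=0$ there is $q\in U_\alpha$ such that*
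$$\mathbb P_q\big(\|m_S-h_\mu\|\le\delta\big)\ge\pi.$$

The statement is similar in spirit to Gromov's (2003) waist inequality. The proof, in Appendix B, uses the Lovász local lemma to choose one typical dataset for each $q$ in a fine grid, so that $m_S$ varies almost continuously along the grid. The fixed-point argument can then be applied to individual datasets.

## 4 Attractors of stable neural network training

Let $H=\{h_w:w\in\mathbb W\}$, and let $\Sigma_K$ be the set of convex combinations of at most $K$ members of $H$.

**Assumption 2.** The set $\mathbb W$ is a box in $\mathbb R^p$, and $h_w(x)$ is Lipschitz in $w$ uniformly in $x$. Moreover:

- (a) $sH\subseteq H$ for all $s\in[-1,1]$;
- (b) the linear span of $H$ is infinite-dimensional;
- (c) for every $K$, the sets $\{g>0\}$ with $g\in\Sigma_K$ have finite VC dimension.

Appendix C verifies this for every fully connected ReLU, tanh or sigmoid network on $[-1,1]^d$ with biases, at least one hidden layer, an affine output, and weights in a centered cube.

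Call $N$ inputs *linearly independent* if the restrictions of $H$ to them span $\mathbb R^N$. By (b), such inputs exist for every $N$.

**Lemma 1.** *Under Assumption 2, let $\rho$ be uniform on $N$ linearly independent inputs. There is $s_0>0$ such that every $m\in[-s_0,s_0]^N$ equals $h_\mu$ for some $\mu$ and $q_0$ with $e_{q_0}(\mu)=0$ and $\|q_0\|_\infty\le1/2$.*

The lemma comes from convexifying the class, as in the study of convex neural networks (Bach, 2017). Together with Theorem 1, it shows that the time averages of a stable learner must approximate a whole cube in $\mathbb R^N$, even when $N$ far exceeds the number of weights.

**Theorem 3.** *Under Assumption 2, for every $K$ there are a finitely supported $\rho$ and $c>0$ with the following property. For a learner, put*
$$P_n=\sup_{\|q\|_\infty\le3/4}\mathbb P_q\Big(\operatorname{dist}(m_S,\Sigma_K)\ge\max\{c,\|m_S\|/3\}\Big),$$
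*where distance is measured in $L^2(\rho)$.*

1. *If $\beta_n\sqrt n\to0$, then $P_n\to1$.*
2. *Along any subsequence on which $\beta_n\sqrt n$ is bounded, $\liminf P_n>0$.*

*On the displayed event, every typical orbit accumulates on more than $K$ distinct predictors, and $V(\mu_S)\ge K\max\{c^2,\|m_S\|^2/9\}$.*

The fluctuation around the time average can thus exceed the time average itself by an arbitrary factor.

**Remark 1.** For ReLU networks, the number of predictors must grow polynomially. If $\varepsilon$ is the learner's worst-case expected excess risk, some distribution forces more than $\lfloor c'(\varepsilon+n\beta^2)^{-1/10}\rfloor$ limit predictors with probability at least $3/4$. Here $c'>0$ depends only on the architecture. The proof is in Appendix C, and we do not claim that the exponent is optimal.

These lower bounds are complemented by a construction.

**Proposition 1.** *Under Assumption 2, let $0<\beta_n\le1$. If $n\beta_n\to\infty$, there is a learner with SAS coefficient at most $\beta_n$. If $\beta_n\sqrt n\to\infty$, there is one that converges to a fixed point on every training set.*

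**Theorem 4.** *Under Assumption 2, the following are equivalent for a sequence $0<\beta_n\le1$.*

1. *$\beta_n\sqrt n\to\infty$.*
2. *Some learner with SAS coefficient at most $\beta_n$ converges to a fixed point on every training set.*
3. *For some $K$, some learner with SAS coefficient at most $\beta_n$ has typical orbits that accumulate on at most $K$ predictors, with probability tending to one uniformly over the distributions in Definition 3.*

*Proof.* Proposition 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If statement 1 fails, then $\beta_n\sqrt n$ is bounded along a subsequence, and Theorem 3 excludes statement 3. ∎

## 5 Examples

Both examples use the square loss.

**A large oscillation in every dimension.** Let $d\ge2$ be a power of two and $\rho$ uniform on $[d]\times[d]$. Consider two-layer linear networks with a bottleneck, $h_w(i,j)=(A_1A_2)_{ij}$, where $A_1$ is $d\times d/2$ and $A_2$ is $d/2\times d$. Restrict all weights and outputs to $[-1,1]$.

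Let $q_0$ be one half of a Hadamard matrix. Its singular values are equal, so by the Eckart–Young theorem, keeping either its top or its bottom $d/2$ rows gives a risk minimizer. The equal mixture of these two deviates from its mean by $1/4$ in every entry. Theorem 1 with $\alpha=1/2$ gives, for all $d$ and $n$,
$$\sup_q\mathbb E_qJ(\mu_S)\ge\tfrac1{32}-\sqrt{16\varepsilon+n\beta^2}.$$

**One neuron must fill a sphere.** Let $\rho$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$. Take $h_w(x)=(w\cdot x)_+$ with $|w|\le1$, and $q_0\equiv1/2$. The risk is $\frac12+\frac{|w|^2}{4d}-\frac{|w|}2\mathbb E(x_1)_+$, so the minimizers form a sphere of positive radius. Let $\nu$ be any measure of mass one on that sphere that is invariant under $w\mapsto-w$.

For a learner with $\beta_n\sqrt n\to0$, apply Theorem 1 with $\alpha_n\to0$ slowly. This gives $q_n\to q_0$ under which $\|m_S-h_\nu\|$ and $e_{q_0}(\mu_S)$ tend to zero in probability. Now
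$$h_\nu(x)+h_\nu(-x)=\int|w\cdot x|\,d\nu,$$
and this transform is injective on even measures on a sphere (Schneider, 2014, Section 3.5). By compactness, the symmetrization of $\mu_S$ converges weakly to $\nu$ in probability. So a vanishing change in the labels makes the neuron's axis follow any prescribed distribution over time.

## 6 Discussion and conclusion

For neural networks, the extension from classical stability to SAS is necessary. Under Assumption 1, a learner can attain $\beta=O(n^{-1/2})$ only by continuing to move on some datasets.

*Random initialization moves the variance elsewhere.* The lower bounds use only a map $S\mapsto\mu_S$. If Assumption 1 is dropped and $\mu_S$ also averages over random seeds, as in the stability notion of Hardt et al. (2016), they still hold. They then constrain the total variation of predictions across time and seeds. A convergent randomized learner must have seed-dependent limits.

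*The results are worst-case statements.* The distribution $q$ may depend on the algorithm and on $n$, and the constants in Theorem 3 can be very small. The learner must compete with the best predictor in a fixed architecture. We do not claim that SGD does so, or that this mechanism explains a particular observed oscillation. The algorithms in Proposition 1 are not efficient gradient methods.

*Two quantitative questions remain.* We have not determined the exact amplitude at $\beta=b/\sqrt n$, or the optimal growth rate of the number of predictors.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Adding $R_q(\nu)-R_q(\mu)\le e_q(\nu)$ and $R_{q_0}(\mu)-R_{q_0}(\nu)\le e_{q_0}(\mu)$ gives
$$(q_0-q,\;h_\nu-h_\mu)\le e_q(\nu)+e_{q_0}(\mu).\tag{1}$$
The second of these inequalities also gives $\Psi(\nu)\ge\Psi(\mu)-e_{q_0}(\mu)-\|h_\nu-h_\mu\|$. Since $|\psi'|\le B$ on $[-B,B]$,
$$J(\nu)\ge J(\mu)-e_{q_0}(\mu)-(1+B)\|h_\nu-h_\mu\|.\tag{2}$$

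**Proof of Theorem 1.** The set $\mathcal C=\{h_\nu\}$ is a compact convex subset of $C(\mathcal X)$, being a continuous affine image of the probability measures on $\mathbb W$. For $f\in\mathcal C$, put
$$q(f)=q_0-\frac{\alpha}{2B}(f-h_\mu)\in U_\alpha,\qquad T(f)=\mathbb E_{q(f)}m_S\in\mathcal C.$$
The total variation distance between $\mathcal D_q^n$ and $\mathcal D_{q'}^n$ is at most $n\|q-q'\|_\infty/2$, so $T$ is continuous. By Schauder's theorem it has a fixed point $f$.

Set $q=q(f)$, and take expectations in (1) with $\nu=\mu_S$. This yields
$$\frac{\alpha}{2B}\|f-h_\mu\|^2\le\varepsilon+\gamma.$$
For each $x$, varying one sample confines $m_S(x)$ to an interval of length $\beta$. The Efron–Stein inequality therefore gives $\operatorname{Var}_q m_S(x)\le n\beta^2/4$. Adding squared bias and variance proves the first claim. The second follows from (2) and Cauchy–Schwarz. ∎

**Proof of Corollary 1.** For the lower bound, apply Theorem 1 to a measure attaining $\Omega(q_0)$.

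For the upper bound, take any $\alpha_k\to0$, $n_k\to\infty$ and $q_k\in U_{\alpha_k}$. The pairs $(h_\nu,\Psi(\nu))$ form a compact convex set, so some $\nu_k$ represents the expectation of $(m_S,\Psi(\mu_S))$ under $q_k$. Convexity of $\psi$ gives $\mathbb E_{q_k}J(\mu_S)\le J(\nu_k)$. Also,
$$e_{q_0}(\nu_k)\le e_{q_k}(\nu_k)+2B\alpha_k\to0.$$
Every weak limit point of $\nu_k$ is thus a mixture of minimizers. Continuity of $J$ gives $\limsup_kJ(\nu_k)\le\Omega(q_0)$. ∎

## Appendix B. Proof of Theorem 2

We use two standard results.

- **McDiarmid's inequality.** A function of $k$ independent variables with bounded differences $\beta$ deviates from its mean by more than $\theta$ with probability at most $2e^{-2\theta^2/(k\beta^2)}$.
- **The Lovász local lemma** (Erdős and Lovász, 1975; see Alon and Spencer, 2016, Chapter 5). Suppose that each of finitely many events is mutually independent of all but at most $D$ events, itself included, and has probability at most $1/(eD)$. Then with positive probability none occurs.

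**Constants.** Put $\eta=\alpha\delta^2/(6B)$. Choose an integer $M$ so large that, with $D=(2M+1)^N$,
$$2N^2\exp\Big(-\frac{\eta^2M}{2N^2b^2}\Big)\le\frac1{9D}.$$
Set $\pi=1/(18D)$, $\varepsilon_0=\pi\eta$ and $n_0=M$.

Suppose that the conclusion fails. Call $S$ *good for $q$* if
$$\|m_S-h_\mu\|>\delta\quad\text{and}\quad e_q(\mu_S)\le\eta.$$
By our supposition and Markov's inequality, $\mathbb P_q(S\text{ is not good for }q)\le2\pi$ for every $q\in U_\alpha$.

**A locally dependent family of datasets.** Choose an integer $Q\ge\max\{9DNn,\,2B/\eta\}$. Let $\Lambda=\{-Q,\dots,Q\}^N$, and put $q_k=q_0+\alpha k/Q$ for $k\in\Lambda$.

Partition $[n]$ into blocks $I_0,\dots,I_{M-1}$, each of size at most $2n/M$. For every $j$ and every $a\in\mathbb Z^N$, independently draw a block of seeds $\omega_{j,a}=((x_i,u_i))_{i\in I_j}$. Here $x_i\sim\rho$ and $u_i$ is uniform on $[-1,1]$, all independent.

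Let $\omega(k)$ be the list of $n$ seeds whose $j$th block is
$$\omega_{j,\;\lfloor(k+j\mathbf 1)/M\rfloor},$$
with the floor taken coordinatewise. A seed list $\omega$ and a function $q$ determine a dataset $S(\omega,q)$, in which $y_i=1$ exactly when $u_i\le q(x_i)$. Put $S_k=S(\omega(k),q_k)$, so that $S_k\sim\mathcal D_{q_k}^n$.

Suppose $k'\in\Lambda$ is obtained by increasing one coordinate of $k$ by one. Exactly one $j\in\{0,\dots,M-1\}$ changes its floor, so $\omega(k')$ is $\omega(k)$ with one block resampled. Let $\tilde S=S(\omega(k'),q_k)$. Then $\mathbb P(\tilde S\ne S_{k'})\le n/Q$.

Conditionally on the common blocks, $m_{\tilde S}(x)-m_{S_k}(x)$ has mean zero. It is a function of at most $4n/M$ independent seeds, with bounded differences $b/\sqrt n$. McDiarmid's inequality and a union bound over the inputs give
$$\mathbb P\big(\|m_{S_{k'}}-m_{S_k}\|_\infty>\eta/N\big)\le2N\exp\Big(-\frac{\eta^2M}{2N^2b^2}\Big)+\frac nQ.\tag{3}$$

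**Choosing good datasets simultaneously.** Let $E_k$ be the event that $S_k$ is not good for $q_k$, or that the event in (3) occurs for one of the at most $N$ forward neighbors $k'$. Then
$$\mathbb P(E_k)\le2\pi+\frac1{9D}+\frac{Nn}Q\le\frac1{3D}.$$
Grid points that share a block of seeds are within sup-distance $M-1$. Hence $E_k$ is mutually independent of all $E_l$ with $\|k-l\|_\infty>M$. By the local lemma, there is an outcome in which no $E_k$ occurs. Fix it.

**The fixed point.** Interpolate $q_k\mapsto m_{S_k}$ multilinearly to obtain a continuous map $f:U_\alpha\to[-B,B]^N$. Any two corners of a grid cell are joined by at most $N$ edges. So whenever $q_k$ is a corner of a cell containing $q$,
$$\|f(q)-m_{S_k}\|_\infty\le\eta.$$
Brouwer's theorem gives $q\in U_\alpha$ with $q=q_0-\frac{\alpha}{2B}(f(q)-h_\mu)$. Choose such a corner $q_k$ and put $\Delta=m_{S_k}-h_\mu$. Then $\|\Delta\|\le2B$ and
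$$\Big\|q_0-q_k-\frac{\alpha}{2B}\Delta\Big\|_\infty\le\frac\alpha Q+\frac{\alpha\eta}{2B}.$$
Since $S_k$ is good for $q_k$, inequality (1) gives $(q_0-q_k,\Delta)\le\eta$. Using $\alpha\le1$, we obtain
$$\frac{\alpha}{2B}\|\Delta\|^2\le\eta+\frac{2B\alpha}Q+\alpha\eta\le3\eta.$$
Thus $\|\Delta\|\le\delta$, contradicting the goodness of $S_k$. ∎

## Appendix C. Proofs for neural networks

**Verification of Assumption 2.** Lipschitz continuity follows from bounded weights and inputs. Scaling the output layer gives (a).

For (b), keep a single path through the network. With ReLU, it computes a fixed positive multiple of $(x_1-\theta)_+$ for any $\theta\in[-1,1]$. These functions span an infinite-dimensional space.

With tanh or sigmoid, it computes $g(ax_1)$ for all small $a$, where $g$ is bounded, analytic and nonconstant on $\mathbb R$. A finite-dimensional span would be closed, and would contain the derivatives $g^{(k)}(0)x_1^k$ with respect to $a$ at zero. This is impossible because $g$ is not a polynomial.

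Finally, $\Sigma_K$ is contained in the class computed by a fixed larger network. Thus (c) follows from the finite VC dimension of fixed ReLU architectures (Bartlett et al., 2019) and sigmoid architectures (Karpinski and Macintyre, 1997). The tanh case reduces to the sigmoid case by affine changes.

**Proof of Lemma 1.** Identify predictors with their restrictions to the $N$ inputs. The set $\operatorname{conv}H$ is symmetric and spans $\mathbb R^N$, so it contains a cube $[-a,a]^N$ with $a>0$. On $\operatorname{conv}H$, define the convex function
$$\Gamma(m)=\min\{\Psi(\nu):h_\nu=m\}-\psi(0)\ge0.$$

Let $0<s\le1$ and $\|m\|_\infty\le sa$. Represent $m/s$ as a finite mixture of networks, and scale each one by $s$. Since $\psi(u)-\psi(0)\le u^2/2$, this shows $\Gamma(m)\le s^2B^2/2$.

Now let $\|m\|_\infty\le sa/2$, and let $q_0$ be a subgradient of $\Gamma$ at this interior point, with respect to $(\cdot,\cdot)$. Moving the coordinate $x$ by $\pm sa/2$ gives
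$$\frac{sa}{2N}|q_0(x)|\le\frac{s^2B^2}2.$$
Take $s=\min\{1,a/(2NB^2)\}$ and $s_0=sa/2$. Then $\|q_0\|_\infty\le1/2$. If $\mu$ attains $\Gamma(m)$, then for every $w$,
$$\Psi(\delta_w)\ge\psi(0)+\Gamma(h_w)\ge\Psi(\mu)+(q_0,h_w-m).$$
This says that $e_{q_0}(\mu)=0$. ∎

**Proof of Theorem 3.** Let $v$ be the VC dimension in (c). Choose $N$ with $(N+1)^ve^{-N/8}<1$, and let $\rho$ be uniform on $N$ linearly independent inputs.

By Sauer's lemma, $\Sigma_K$ produces at most $(N+1)^v$ sign patterns, counting zero as negative. By Hoeffding's inequality, a uniformly random sign vector is within Hamming distance $N/4$ of a given pattern with probability at most $e^{-N/8}$. So some $\sigma\in\{-1,1\}^N$ differs from every pattern in at least $N/4$ coordinates. The function $m=s_0\sigma$ then satisfies $\operatorname{dist}(m,\Sigma_K)\ge s_0/2$.

If $\|m_S-m\|\le s_0/8$, then
$$\operatorname{dist}(m_S,\Sigma_K)\ge3s_0/8\ge\|m_S\|/3.$$
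Set $c=3s_0/8$, and take $q_0,\mu$ from Lemma 1 with $\alpha=1/4$. Theorem 1 and Markov's inequality prove part 1. Theorem 2 with $\delta=s_0/8$ proves part 2.

An orbit accumulating on at most $K$ predictors has its time average in $\Sigma_K$, which the event excludes. For the variance bound we use Maurey's argument (Pisier, 1981). The average of $K$ independent predictors drawn from $\mu_S$ belongs to $\Sigma_K$, and its expected squared distance from $m_S$ is $V(\mu_S)/K$. ∎

**Proof of Remark 1.** Constants here depend only on the architecture. Use the inputs $(i/(N+1),0,\dots,0)$ for $1\le i\le N$. Second differences of the ramps $(x_1-\theta)_+$ show that $\operatorname{conv}H$ contains $\pm c_1/N$ times each coordinate vector. In Lemma 1 we may therefore take $a=c_1/N^2$, giving $s_0\ge c_2N^{-5}$.

A member of $\Sigma_K$ has at most $CK$ affine pieces along this line, so its sign pattern changes at most $CK$ times. It thus differs from the alternating pattern in at least $(N-1-CK)/2$ coordinates. For $N=2CK+2$, this is at least $N/4$, and the alternating pattern can serve as $\sigma$.

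Theorem 1 now gives $r^2=8B\varepsilon+n\beta^2/4$. If $K\le c'(\varepsilon+n\beta^2)^{-1/10}$ with $c'$ small enough, then $r\le s_0/16$. Markov's inequality gives $\|m_S-m\|\le s_0/8$ with probability at least $3/4$. ∎

## Appendix D. Proof of Proposition 1

The construction combines the exponential mechanism (McSherry and Talwar, 2007) with random tie-breaking, as used for replicability (Impagliazzo et al., 2022). The random signs are extracted from the sample by von Neumann's pairing trick.

Let $w^1,\dots,w^M$ be a $\tau$-net of $\mathbb W$. Write $L=\max\ell-\min\ell$, and let $L_S$ and $R$ denote empirical and population risk. Pair consecutive samples, and allocate $\lfloor n/(2M)\rfloor$ different pairs to each $j\le M$. Let $\xi_j$ be the sum of $(y_{2i-1}-y_{2i})/2$ over the pairs allocated to $j$. Define
$$v_j=nL_S(w^j)+\xi_j,\qquad \mu_S(\{w^j\})\propto e^{-\lambda v_j},\qquad \bar w_S=\int w\,d\mu_S.$$
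The first algorithm draws each iterate independently from $\mu_S$. The second jumps to $\bar w_S$ and stays there. Both satisfy Assumption 1.

**Stability.** Changing one sample changes each score by at most $L+1$. Hence $\mu_S$ changes in $\ell^1$ by at most $e^{2\lambda(L+1)}-1$. The loss is bounded and Lipschitz in $w$, and $\mathbb W$ is bounded. So both algorithms have SAS coefficient at most $\beta_n$ if $\lambda=c_0\beta_n$, for a small $c_0>0$ independent of $n$ and $M$.

**Risk of the first algorithm.** The Gibbs variational inequality gives $\sum_j\mu_S(\{w^j\})v_j\le\min_jv_j+(\log M)/\lambda$. Also, $\mathbb E|\xi_j|\le\sqrt n$ and $\mathbb E|L_S(w^j)-R(w^j)|\le L/\sqrt n$. The expected excess risk is therefore at most
$$C\tau+\frac{\log M}{\lambda n}+\frac{2M(1+L)}{\sqrt n},$$
where $C$ is a Lipschitz constant of the loss. If $n\beta_n\to\infty$, letting $\tau\to0$ slowly proves the first claim.

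**Risk of the second algorithm.** Fix $j\ne j'$. Condition on all unordered pairs, and on the order within every pair not allocated to $j$. This determines $L_S$ and $v_{j'}$. The variable $\xi_j$ is then a sum of $T$ independent uniform signs, where $T$ counts its pairs with unequal labels. Each of its atoms has mass at most $(T+1)^{-1/2}$.

Since $|\mathbb Ey|\le3/4$, the variable $T$ is binomial with success probability at least $1/5$. Hence $\mathbb E(T+1)^{-1}\le10M/n$, and for every $g>0$,
$$\mathbb P(|v_j-v_{j'}|\le g)\le(g+1)\sqrt{10M/n}.$$

Suppose that $\beta_n\sqrt n\to\infty$, and take $g=n^{1/4}\lambda^{-1/2}$. Then $g/\sqrt n\to0$ and $\lambda g\to\infty$. For fixed $M$, all scores are separated by more than $g$ with probability tending to one, uniformly over the data distribution. On this event, $\mu_S$ gives mass at least $1-Me^{-\lambda g}$ to one point. Lipschitz continuity now yields
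$$\mathbb E\Big|R(\bar w_S)-\int R\,d\mu_S\Big|\to0$$
uniformly. Letting $\tau\to0$ slowly proves the second claim. ∎
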